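# When EM outperforms maximum likelihood: from population basins to sharp sample-based guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical guarantees for the EM algorithm usually show that, under a contraction condition, its error is within a constant factor of that of the maximum likelihood estimate (MLE). Contraction fails in singular models, such as mixtures with too many components. We prove that no such condition is needed, and that the constant is one. Consider a correctly specified, light-tailed, real-analytic latent variable model on a compact parameter set. Start from any point at which population EM converges to the true distribution. Then the Kullback–Leibler loss of sample EM equals the loss of the MLE *minus* the amount by which EM fails to maximize the average log-likelihood, up to a remainder smaller than the parametric rate. For mixtures of any fixed number of Gaussians or regressions in dimension $D$, the result is nonasymptotic and holds for $n\ge CD$. The loss after $t$ iterations is $O(1/t+D/n)$, with no separation condition. The constants depend on the true mixture, but not on $D$ or $n$. The advantage of EM can be unbounded: in Hartigan's normal mixture, its loss is $O_P(1/n)$, while that of the MLE is at least of order $(\log\log n)/n$.

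*Key words and phrases.* EM algorithm, maximum likelihood, singular models, over-specified mixtures, resolution of singularities.

## 1. Introduction

The EM algorithm [8] is normally regarded as a way to approximate the MLE. Classical theory promises only a stationary point of the likelihood [23], so a run that misses the global maximum is presumed to lose accuracy. Balakrishnan, Wainwright and Yu [3] asked when the point returned by EM is nonetheless as accurate as the MLE, up to a constant factor. They proved that population EM contracts toward the truth under a stability condition, and treated sample EM as a perturbation of it.

That argument requires a nondegenerate optimum, as do comparisons of empirical and population landscapes [19]. It breaks down when a mixture is fitted with one component too many. Sharp sample-based results for such singular problems have been obtained one model at a time, mainly for symmetric pairs of components [10, 11, 17, 24]; a symmetric simplex configuration is treated in [2]. Dwivedi et al. [11] ask how EM behaves under heavier over-specification.

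More is known at the population level [4, 25, 26, 27], but these results have lacked a sharp finite-sample counterpart. For example, the guarantee of Zhou et al. [27] for over-parameterized gradient EM on well-separated mixtures has explicit polynomial constants, but gives Kullback–Leibler loss of order $n^{-1/2}$. General rates of convergence to stationarity [16] do not bound the loss.

This paper shows that population convergence alone suffices, and that the presumed ordering of EM and the MLE is reversed. There are three contributions.

- **An exact comparison.** Write $K$ for Kullback–Leibler loss, $\ell_n$ for the average log-likelihood and $\widehat\theta$ for the MLE. From any start in the population basin of attraction, the output of EM satisfies
$$K(\theta_{\rm EM})=K(\widehat\theta)-\big[\ell_n(\widehat\theta)-\ell_n(\theta_{\rm EM})\big]+\text{a lower-order remainder}.\tag{1.1}$$
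Thus the optimization error is subtracted from the statistical error. Among the fixed points near the truth, the MLE is asymptotically the least accurate.

- **The optimal rate in high dimensions.** For mixtures of $k$ Gaussians or $k$ regressions in $\mathbb R^D$, sample EM reaches loss $O(D/n)$ within $O(n/D)$ iterations. We need no separation, identifiability or sample-splitting, and lose no logarithmic factor. When a Gaussian mixture is fitted to a single Gaussian, this holds for every $k$ and every starting point.

- **A separation in rate.** In a classical two-component mixture, ordinary EM attains the rate $1/n$ and the MLE does not.

Our main tool comes from Watanabe's singular learning theory [21], which uses resolution of singularities to put a log-likelihood ratio in monomial form. He shows in fixed dimension that the likelihood gain of the *global* maximizer asymptotically equals its loss, extending the relation behind Akaike's criterion [1]. Conic descriptions of singular models also underlie the theory of likelihood ratio tests [6]. What is new here is that the relation holds at every approximate fixed point near the truth, with dimension-free constants, and that EM reaches such points.

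*Roadmap.* Section 2 gives the setting and the geometric idea. Section 3 treats the population level, and Section 4 contains the main sample-based theorems. Section 5 gives the separation in rate. Proofs are in Section 6, and limitations are discussed in Section 7.

## 2. Background and intuition

### 2.1. Sample and population EM

Let $f_\theta(y,z)$ be the joint density of an observed variable $Y$ and a latent variable $Z$, and let $p_\theta$ be the density of $Y$. We observe $n$ independent draws from $P=P_{\theta^*}$. Its support $\mathcal Y$ is a closed subset of a Euclidean space, and every $p_\theta$ is a positive density on $\mathcal Y$. We write $\mathbb E$ or $P$ for the true expectation, $P_n$ for the sample average, and $|\cdot|$ for the Euclidean norm. Define
$$r_\theta=\log\frac{p_\theta}{p_{\theta^*}},\qquad K(\theta)=-\mathbb E\,r_\theta,\qquad G_n(\theta)=P_nr_\theta=\ell_n(\theta)-\ell_n(\theta^*).$$
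We call $K$ the *loss* and $G_n$ the *gain*. The set $\{K=0\}$ need not be a point, or even a manifold.

We normalize the auxiliary function so that it vanishes at $\theta'=\theta$:
$$Q(\theta'|\theta;y)=\mathbb E_\theta\Big[\log\frac{f_{\theta'}(Y,Z)}{f_\theta(Y,Z)}\,\Big|\,Y=y\Big]\le r_{\theta'}(y)-r_\theta(y).\tag{2.1}$$
The inequality is Jensen's. Let $Q_n(\theta'|\theta)$ and $Q(\theta'|\theta)$ denote its sample and population averages.

In a *sample EM sequence*, $\theta^{t+1}$ maximizes $Q_n(\cdot|\theta^t)$ over the parameter set, with ties broken arbitrarily. A *population EM sequence* uses $Q$ instead. Put $\Delta_n(\theta)=\max_{\theta'}Q_n(\theta'|\theta)$. By (2.1),
$$G_n(\theta^{t+1})-G_n(\theta^t)\ge\Delta_n(\theta^t)\ge0.\tag{2.2}$$

### 2.2. Models of growing dimension

Mixtures in high dimensions depend on the data through a few linear projections. The following definition lets us treat them together with models of fixed dimension.

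**Definition 1 (Index model).** Fix $m\ge0$. For each $d\ge2m$, the observation is $y=(y_0,x)$ with $x\in\mathbb R^d$, and the parameter is $\theta=(\eta,B)$ with $B\in\mathbb R^{d\times m}$. Under $P$, the vector $X\sim\mathcal N(0,I_d)$ is independent of $Y_0$, whose law does not depend on $d$.

The member with $d=2m$ is the *reference model*, with parameter set $\Omega$. A *frame* is a matrix $U\in\mathbb R^{d\times2m}$ with orthonormal columns. Write $U\theta=(\eta,UB)$ and $y_U=(y_0,U^Tx)$. For each $d\ge 2m$, we require the parameter set to be $\Omega_d=\{U\theta:\theta\in\Omega,\ U\text{ a frame}\}$, and
$$r_{U\theta}(y)=r_\theta(y_U),\qquad Q(U\theta'|U\theta;y)=Q(\theta'|\theta;y_U).\tag{2.3}$$
When $m=0$ we take $d=0$. Every ordinary parametric model is therefore an index model.

Note that $K(U\theta)=K(\theta)$, and that any two points of $\Omega_d$ can be written with a common frame. Taking $d=2m$ shows that $\Omega$ and $Q$ are invariant under orthogonal transformations of $\mathbb R^{2m}$.

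**Definition 2 (Population basin).** The set $\mathcal B$ consists of those $\theta\in\Omega$ such that $K(\theta^t)\to0$ along every population EM sequence started at $\theta$.

### 2.3. Why gain equals loss

Suppose we observe a Gaussian vector $\xi$ with true mean zero, and the model restricts the mean $v$ to a cone. The gain is $\langle\xi,v\rangle-|v|^2/2$ and the loss is $|v|^2/2$. A cone allows rescaling of $v$, so every stationary point satisfies $\langle\xi,v\rangle=|v|^2$. Gain then equals loss. A higher local maximum has fitted more noise and is farther from the truth.

A statistical model is not a cone. However, secants of an analytic set through a fixed point are asymptotically tangent to the set, an idea that goes back to Whitney [22]. We prove a quantitative version: near the truth, $r_\theta$ is almost the score of a curve in the model, and the M-step can move along that curve.

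## 3. Population-level analysis

### 3.1. A general guarantee

All conditions concern the reference model. Call a function $f(v,y)$, with $v$ in a compact convex set, *moderate* if it and all its partial derivatives in $v$ and $x$ are jointly continuous and bounded by $e^{C(1+|y|)}$. Here $C$ may depend on the derivative.

**Condition 1 (Analyticity).** The set $\Omega=\{\theta\in\mathbb R^p:g_1(\theta)\ge0,\dots,g_J(\theta)\ge0\}$ is compact and convex, the $g_j$ are polynomials, and the points where all $g_j>0$ are dense in $\Omega$. For each $y$, the function $\theta\mapsto r_\theta(y)$ is real-analytic on a neighborhood of $\Omega$, which may depend on $y$.

**Condition 2 (Tails).** We have $\sup_{\theta\in\Omega}\mathbb E_\theta e^{c|Y|^2}<\infty$ for some $c>0$. The function $r_\theta(y)$ is moderate, and $|r_\theta(y)|\le C(1+|y|^2)$.

**Condition 3 (Auxiliary function).** We can write
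$$Q(\theta'|\theta;y)=\sum_{j}\pi_j(\theta;y)\log\frac{g_j(\theta')}{g_j(\theta)}+S(\theta'|\theta;y),$$
where $\pi_j\in[0,1]$ and $S$ are moderate. We have $\pi_j(\theta;\cdot)=0$ when $g_j(\theta)=0$, and terms with $\pi_j=0$ are omitted. The function $S$ and its first two derivatives in $\theta'$ are bounded by $C(1+|y|^2)$.

The logarithmic terms allow mixture weights to reach zero. None of the conditions involves curvature, identifiability or the fraction of missing information.

From now on, $c,C,\kappa,\beta$ denote positive constants that depend on the reference model and its true distribution. They never depend on $n$, $d$ or $t$, or, except in Section 5, on the confidence level $\delta$.

**Theorem 1.** *Under Conditions 1–3, there are $\kappa,\beta,C$ with the following property. Through each $\theta\in\Omega$ with $0<K(\theta)\le\kappa$ passes a smooth curve $\theta_s\in\Omega$, $|s|\le1/2$, with $\theta_0=\theta$, whose score $\dot r=\partial_sr_{\theta_s}|_{s=0}$ satisfies*
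$$\mathbb E(\dot r-r_\theta)^2\le CK(\theta)^{1+2\beta},\qquad|\mathbb E\,\dot r+2K(\theta)|\le CK(\theta)^{1+\beta}.\tag{3.1}$$
*The first two derivatives of $s\mapsto Q(\theta_s|\theta;y)$ are bounded by $C(1+|y|^2)$.*

*Consequently, every population EM sequence with $K(\theta^0)\le\kappa$ satisfies $K(\theta^t)\le C/t$. In particular, $\mathcal B\supseteq\{K\le\kappa\}$.*

**Remark.** The exponent in $1/t$ cannot be improved in general. Take $(Z,Y)\sim\mathcal N((\theta,\theta^h),I_2)$ with $\theta^*=0$ and an integer $h\ge2$. The population update solves $\theta'+h\theta'^{\,2h-1}=\theta$, so $K(\theta^t)\asymp t^{-h/(h-1)}$.

### 3.2. Consequences for specific models

We consider general versions of the three examples in [3].

*Gaussian mixtures.* Let $p_\theta=\sum_{j=1}^kw_j\mathcal N(\mu_j,I_D)$, with $w$ in the closed simplex and $|\mu_j|\le\rho$. The M-step is the usual one, followed by projection of each mean onto the ball. The truth is any member of the model, and may have fewer than $k$ components.

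*Mixtures of regressions.* The covariate is $\mathcal N(0,I_D)$. With probability $w_j$, the response follows a Gaussian linear regression with slope $\mu_j$ and variance $\sigma_j^2$. We take $|\mu_j|\le\rho$ and $w_j\ge w_{\min}$ for some $w_{\min}\in(0,1/k)$. The variances are known, or range over a compact interval in $(0,\infty)$.

*Missing data.* The complete vector is Gaussian, or a finite Gaussian mixture with positive weights. Its weights, means and positive definite covariances are analytic in $\theta$ near a set $\Omega$ as in Condition 1. Coordinates are deleted according to an independent random pattern with arbitrary law. This includes regression with missing covariates, factor analysis and mixtures with unknown covariances.

**Corollary 1.** *All three classes satisfy Conditions 1–3. For $D\ge3k$, the first two are index models with $m=k$ and $d=D-k$. If a Gaussian mixture is fitted to a single Gaussian, then $\mathcal B=\Omega$.*

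We treat the third class, and the finitely many cases $D<3k$, as models with $m=0$.

## 4. Analysis of sample-based EM

For $\delta\in(0,1)$, define
$$\varepsilon=\frac{1+d+\log(1/\delta)}{n},\qquad\tilde\varepsilon=\frac{\varepsilon}{\log(1/\varepsilon)}.$$
The first is the parametric rate, and the second is of smaller order. Let $\widehat\theta$ be any global maximizer of $\ell_n$ on $\Omega_d$.

### 4.1. Approximate fixed points

**Theorem 2.** *Under Conditions 1–3, there are $\kappa,c,C$ such that for $\varepsilon\le c$ the following hold with probability at least $1-\delta$. For all $\theta\in\Omega_d$,*
$$-2K(\theta)-C\varepsilon\le G_n(\theta)\le-\tfrac12K(\theta)+C\varepsilon.\tag{4.1}$$
*For all $\theta\in\Omega_d$ with $K(\theta)\le\kappa$,*
$$|K(\theta)-G_n(\theta)|\le C\big(\sqrt{\Delta_n(\theta)}+\tilde\varepsilon\big).\tag{4.2}$$
*The term $\sqrt{\Delta_n(\theta)}$ can be omitted at a stationary point, meaning a point where $\ell_n$ has no positive directional derivative toward any point of $\Omega_d$.*

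**Remarks.**

- The function $\Delta_n$ vanishes at fixed points of EM. So in a neighborhood of the truth that does not shrink with $n$ or $d$, every fixed point has loss $O(\varepsilon)$, and its loss equals its gain up to $O(\tilde\varepsilon)$. The last sentence of the theorem extends this to fixed points of projected first-order EM.
- Comparing likelihoods across restarts is useful for discarding runs with $K>\kappa$. Among the remaining fixed points, the one with the highest likelihood has the highest loss, up to $O(\tilde\varepsilon)$.

### 4.2. From the population basin to the sample iterates

**Theorem 3.** *Assume Conditions 1–3, and let $\mathcal K\subseteq\mathcal B$ be compact. There are $c,C$, depending also on $\mathcal K$, such that for $\varepsilon\le c$ the following holds with probability at least $1-\delta$. Every sample EM sequence started at a point $U\theta$, with $\theta\in\mathcal K$ and $U$ any frame, satisfies*
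$$K(\theta^t)\le C\Big(\frac1t+\varepsilon\Big)\qquad\text{for all }t\ge1.\tag{4.3}$$
*Moreover, for all but at most $C\varepsilon^{-1}\log^2(1/\varepsilon)$ values of $t$,*
$$\Big|K(\theta^t)-K(\widehat\theta)+\big[\ell_n(\widehat\theta)-\ell_n(\theta^t)\big]\Big|\le C\tilde\varepsilon.\tag{4.4}$$
*In particular, $\limsup_{t\to\infty}K(\theta^t)\le K(\widehat\theta)+C\tilde\varepsilon$.*

**Remarks.**

- The comparison is between the two estimates on the same data set. In fixed dimension, the remainder is $O_P(1/(n\log n))$.
- The proof gives (4.4) at every $t\ge C$ with $\ell_n(\theta^{t+1})-\ell_n(\theta^t)\le\tilde\varepsilon^2$. This is the usual stopping rule.
- The start may depend on the data. By Theorem 1 we can always take $\mathcal K=\{K\le\kappa\}$, so any consistent pilot estimate suffices, however slow its rate.

### 4.3. Finite-sample consequences for specific models

**Corollary 2.** *For mixtures of Gaussians and of regressions, Theorems 2 and 3 hold with $\varepsilon=(D+\log(1/\delta))/n$. The constants do not depend on $D$, and depend on the true vectors $\mu_j^*$ only through their Gram matrix. For the missing data models, they hold with $\varepsilon=\log(e/\delta)/n$ and constants that may depend on the dimension.*

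For Gaussian mixtures we can also supply the initialization.

**Corollary 3.** *Consider the Gaussian mixture model with $\varepsilon=(D+\log(1/\delta))/n\le c$.*

*(a) Suppose $P=\mathcal N(\mu^*,I_D)$. With probability at least $1-\delta$, the conclusions of Theorem 3 hold from every starting point, and*
$$\sum_jw_j^t|\mu_j^t-\mu^*|^2\le C\sqrt{1/t+\varepsilon}.$$

*(b) Let the true mixture be arbitrary. Draw $\lceil C\log(e/\delta)\rceil$ independent candidates, with weights uniform on the simplex and means uniform on the radius-$\rho$ ball in the span of the top $\min(k,D)$ eigenvectors of $P_nYY^T$. Start EM from the candidate with the highest likelihood. Then the conclusions of Theorem 3 hold with probability at least $1-3\delta$.*

**Remarks.**

- Part (a) extends the $(D/n)^{1/4}$ parameter rate of [10] from a symmetric pair to any number of components with free weights and means.
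- The order $D/n$ is the minimax rate for squared Hellinger loss [9]. Our constants are not uniform over true mixtures, so part (b) does not settle the problem, posed in [9], of attaining that rate uniformly in polynomial time.

## 5. A model in which EM has a faster rate than the MLE

In a regular model, the bracket in (4.4) is negligible. In a singular model, it can account for nearly all the loss of the MLE. Consider Hartigan's mixture [13],
$$p_\theta=(1-w)\mathcal N(0,1)+w\mathcal N(\mu,1),\qquad w\in[0,1],\ \mu\in\mathbb R,$$
with $P=\mathcal N(0,1)$. Here neither EM nor the MLE has a constraint on $\mu$.

**Theorem 4.** *Fix $w^0\in(0,1)$, $\mu^0\in\mathbb R$ and $\delta\in(0,1)$. There are $c,C>0$ such that, for all sufficiently large $n$, with probability at least $1-\delta$,*
$$\sup_{t\ge n}K(\theta^t)\le\frac Cn\qquad\text{and}\qquad K(\widehat\theta)\ge c\,\frac{\log\log n}{n}.$$

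No early stopping is involved. Fluctuations of the sample create barriers that EM never crosses, and these keep it away from the global maximum.

## 6. Proofs

### 6.1. A normal form for the log-likelihood ratio

We use two classical results.

- **Frisch's theorem** [12]. The ring of germs of real-analytic functions along a compact semianalytic subset of $\mathbb R^p$ is Noetherian.
- **Resolution of singularities** ([14]; see [5], Corollary 4.9). Let $f\not\equiv0$ be real-analytic on a connected open set $O\subseteq\mathbb R^p$. There is a proper surjective analytic map from a $p$-dimensional analytic manifold onto $O$ with the following property. Around each point, in suitable coordinates centered there, the pullback of $f$ is a monomial times a nonvanishing analytic function.

The next lemma is a version of Watanabe's standard form [21]. It needs analyticity only for each fixed $y$, and it keeps track of the constraints. Write $u^h=\prod_iu_i^{h_i}$.

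**Lemma 1.** *There are finitely many analytic maps $\Gamma:[0,2]^e\to\Omega$, called charts, such that the sets $\Gamma((0,1]^e)$ cover $\{K>0\}$. The dimension $e$ may vary between charts. For each chart:*

1. *Each $g_j\circ\Gamma$ is identically zero, or a monomial times a positive analytic function.*
2. *There are a multi-index $h$ and a moderate function $a$ with $r_{\Gamma(u)}(y)=u^ha(u,y)$.*
3. *We have $|K(\Gamma(u))-\frac12\mathbb E\,r_{\Gamma(u)}^2|\le Cu^{3h}$ and $cu^{2h}\le K(\Gamma(u))\le Cu^{2h}$.*

*Proof.* By Frisch's theorem, the ideal generated by all the functions $\theta\mapsto r_\theta(y)$ is generated by those at finitely many points $y^1,\dots,y^N$. Put $F(\theta)=\sum_lr_\theta(y^l)^2$. For each $y$ there is then a finite $C_y$ with
$$|r_\theta(y)|\le C_y\sqrt{F(\theta)}\qquad\text{on }\Omega.\tag{6.1}$$
Since $r_\theta$ is continuous and $\mathcal Y$ is the support of $P$, we have $K(\theta)=0$ if and only if $F(\theta)=0$. We may assume $F\not\equiv0$.

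Apply resolution to $F\prod_jg_j$ on a connected neighborhood of $\Omega$. By unique factorization, each factor also becomes a monomial times a nonvanishing function. The preimage of $\Omega$ is compact. After rescaling, we obtain finitely many maps on $[-2,2]^p$ for which the images of $[-1,1]^p$ cover $\Omega$. The exponents for $F$ are even, because $F\ge0$.

Split each cube into $3^p$ pieces according to whether each coordinate is negative, zero or positive. Every $g_j$ has constant sign on each piece, so a piece maps into $\Omega$ or into its complement. Keep the pieces that map into $\Omega$ and on which $F\ne0$. Delete their zero coordinates, reflect their negative ones, and take closures. This gives the charts and property 1, with $F\circ\Gamma\asymp u^{2h}$.

Write $r(u,y)=r_{\Gamma(u)}(y)$, a moderate function. By (6.1), $|r(u,y)|\le C_y'u^h$. Hence $\partial_i^lr=0$ on the face $\{u_i=0\}$ for all $l<h_i$. Taylor's formula in each coordinate gives
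$$r(u,y)=u^h\int_{[0,1]^e}(\partial^hr)(v_1u_1,\dots,v_eu_e,y)\,\lambda(dv)$$
for a finite measure $\lambda$ depending only on $h$. The integral defines a moderate function $a$, which proves property 2.

Since $\mathbb Ee^r=1$, we have $K=\mathbb E[e^r-1-r]$. Condition 2 gives, for each fixed $A$,
$$\mathbb E\big[e^{A|Y|}(1+e^{r_\theta})\big]=\mathbb Ee^{A|Y|}+\mathbb E_\theta e^{A|Y|}\le C.\tag{6.2}$$
The first claim in property 3 now follows from $|e^r-1-r-r^2/2|\le|r|^3(1+e^r)$.

Next, $\sum_la(u,y^l)^2\ge c$ on the closed cube, because $F\circ\Gamma\asymp u^{2h}$. So $a(u,\cdot)$ is a nonzero continuous function, and $\mathbb Ea(u,Y)^2>0$. By compactness, this expectation is bounded above and below. Thus $K\asymp u^{2h}$ where $u^h$ is below a small constant. On the compact set where $u^h$ is at least that constant, $K$ is continuous and positive, so the same comparison holds. ∎

### 6.2. Proof of Theorem 1

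Choose $\kappa$ below the minimum of $K$ on all charts with $h=0$. If $0<K(\theta)\le\kappa$, then $\theta=\Gamma(u)$ with $u\in(0,1]^e$ and $h\ne0$. Among the indices with $h_i\ge1$, pick the one with the smallest $u_i$. Then $u_i^{h_1+\dots+h_e}\le u^h\le u_i$, so
$$u_i\le CK(\theta)^\beta\tag{6.3}$$
for some $\beta>0$ common to all charts. Define
$$\theta_s=\Gamma(u_1,\dots,e^{s/h_i}u_i,\dots,u_e),\qquad|s|\le1/2.$$
Writing $r=r_\theta$, the score of this curve is
$$\dot r=r+u^hu_i\,\partial_ia/h_i.\tag{6.4}$$
With (6.3) and Lemma 1, this gives the first bound in (3.1).

Differentiating $\mathbb Ee^{r_{\theta_s}}=1$ gives $\mathbb E[\dot re^r]=0$. To justify this, differentiate over $\{|y|\le T\}$; by Condition 2, the derivatives converge uniformly in $s$ as $T\to\infty$. Using (6.2), (6.4) and Lemma 1,
$$\mathbb E\,\dot r=-\mathbb E[\dot r(e^r-1)]=-\mathbb Er^2+O(u^{2h}u_i+u^{3h})=-2K(\theta)+O(u^{2h}u_i).$$
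This proves the second bound in (3.1).

Along the curve, $|\partial_s\theta_s|+|\partial_s^2\theta_s|\le Cu_i$. By Lemma 1, either $g_j(\theta_s)\equiv0$, or $\log g_j(\theta_s)$ has its first two derivatives bounded by $C$. Condition 3 therefore gives the stated bounds on the derivatives of $Q$.

The two sides of (2.1), evaluated at $\theta'=\theta_s$, agree at $s=0$. Their derivatives there must agree too, so
$$\dot r(y)=\partial_sQ(\theta_s|\theta;y)|_{s=0}.\tag{6.5}$$
For a large constant $L$, we thus have $Q(\theta_s|\theta)\ge s\,\mathbb E\dot r-Ls^2/2$ and $|\mathbb E\dot r|\le L/2$. Taking $s=\mathbb E\dot r/L$ shows that a population step reduces $K$ by at least $(\mathbb E\dot r)^2/(2L)$. For small $\kappa$, this is at least $cK^2$. Hence $1/K$ grows by at least $c$ per step while $K>0$, which gives $K(\theta^t)\le C/t$. ∎

We record one further property of the curve:
$$|r(y)|+|\dot r(y)|\le C(1+|y|+u_i|y|^2).\tag{6.6}$$
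Indeed, (6.5) and Condition 3 give $|\dot r|\le C(1+u_i|y|^2)$, while (6.4) gives $|\dot r|\le u_ie^{C(1+|y|)}$. Both bounds remain valid when $u_i$ is replaced by any $v\in(0,u_i]$. Since $\partial_ir=h_i\dot r/u_i$ and $r=0$ at $u_i=0$,
$$|r|\le C\int_0^{u_i}\Big(\min\{1,ve^{C(1+|y|)}\}+v|y|^2\Big)\frac{dv}v\le C(1+|y|+u_i|y|^2).$$

### 6.3. An empirical process bound

**Lemma 2.** *Fix finitely many moderate functions $f(v,y)$. Let $\tau=c_0\log(1/\varepsilon)$ for a sufficiently small $c_0>0$. Let $\chi(y)\in[0,1]$ be a 1-Lipschitz function equal to one for $|y|\le\tau$ and zero for $|y|\ge\tau+1$. If $\varepsilon\le c$, then with probability at least $1-\delta$, simultaneously for all these $f$, all $v$ and all frames $U$,*
$$\big|(P_n-P)[f(v,Y_U)\chi(Y_U)]\big|\le C\sqrt\varepsilon,\tag{6.7}$$
$$(P_n+P)\big[|Y_U|^2\mathbf 1\{|Y_U|>\tau\}\big]\le C\varepsilon,\qquad P_n|Y_U|^2\le C.\tag{6.8}$$

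*Proof.* Dividing $\delta$ among finitely many events only changes the constants.

Let $W$ be the difference of the functions in (6.7) at $(v,U)$ and $(v',U')$, and put $\varrho=|v-v'|+\|U-U'\|_F$. Integrating along a segment gives
$$|W|\le\Lambda\big(|v-v'|+|(U-U')^TX|\big),\qquad\Lambda=Ce^{C\min\{|Y_U|+|Y_{U'}|,\ \tau+1\}}.$$
We have $\mathbb E\Lambda^4\le C$, and $\Lambda\le C\varepsilon^{-1/2}$ if $c_0$ is small. By the Cauchy–Schwarz inequality and Gaussian moment bounds,
$$\mathbb E|W|^l\le l!\,(C\varrho)^2(C\varrho\,\varepsilon^{-1/2})^{l-2}\qquad\text{for all integers }l\ge2.$$
Bernstein's inequality then shows that, with probability at least $1-2e^{-z}$,
$$|(P_n-P)W|\le C\varrho\big(\sqrt{z/n}+\varepsilon^{-1/2}z/n\big).$$
The same bound holds for a single function with $\varrho=1$.

The index set has diameter at most $C$ and lies in a space of dimension at most $C(1+d)$. It has $2^{-l}$-nets of log-cardinality at most $C(1+d)(l+1)$. Apply the bound to the coarsest net and to the links between successive nets, with $z=C'(l+1)n\varepsilon$ at level $l$. A union bound gives a total deviation of at most $C\sum_l2^{-l}(l+1)\sqrt\varepsilon$. This proves (6.7).

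For (6.8), the expectation under $P$ is at most $Ce^{-c\tau^2}\le\varepsilon$. For the sample average, use
$$|y_U|^2\mathbf 1\{|y_U|>\tau\}\le2|y_0|^2\mathbf 1\{|y_0|>\tau/2\}+2|U^Tx|^2\mathbf 1\{|U^Tx|>\tau/2\}.$$
For a small constant $\lambda>0$,
$$\mathbb E\exp\big(\lambda|Y_0|^2\mathbf 1\{|Y_0|>\tau/2\}\big)\le1+Ce^{-c\tau^2}\le1+\varepsilon.$$
Chernoff's bound controls the average of the first term by $C\varepsilon$. It similarly gives $P_n|Y_0|^2\le C$.

For $I\subseteq\{1,\dots,n\}$ of size $l$, let $X_I$ be the matrix with rows $x_i$, $i\in I$. The bound $\mathbb P(\|X_I\|_{\rm op}>\sqrt l+\sqrt d+z)\le2e^{-z^2/2}$ from [20] and a union bound give, for all nonempty $I$ and all $U$,
$$\sum_{i\in I}|U^Tx_i|^2\le C\big(n\varepsilon+l\log(en/l)\big)\le C\big(n\varepsilon+l\log(1/\varepsilon)\big).$$
The first inequality with $l=n$ gives $P_n|U^TX|^2\le C$. Now take $I=\{i:|U^Tx_i|>\tau/2\}$. Then $l\le4\tau^{-2}\sum_{i\in I}|U^Tx_i|^2$. Since $\tau^{-2}\log(1/\varepsilon)$ is small, the last term can be absorbed into the left side. The sum is therefore at most $Cn\varepsilon$. ∎

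For the next two proofs, we work on the event of Lemma 2 for the functions $a$ and $\partial_ia$ of all charts, together with $\pi_j$ and $S$. By (2.3), we may write a point of $\Omega_d$ as $U\theta$ and evaluate all functions at $Y_U$. We suppress $U$ when it is fixed.

### 6.4. Proof of Theorem 2

If $K(\theta)=0$, then $G_n(\theta)=0$ and there is nothing to prove. Otherwise write $\theta=\Gamma(u)$ and $r=u^ha\chi+r(1-\chi)$. Lemmas 1 and 2 and the quadratic bound on $r$ give
$$|G_n+K|=|(P_n-P)r|\le C(\sqrt{K\varepsilon}+\varepsilon).$$
This implies (4.1).

Now let $K\le\kappa$, and take the curve of Theorem 1. Split $\dot r-r$ using $\chi$. Apply (6.4) and (6.7) to the truncated part. On $\{|y|>\tau\}$, inequality (6.6) gives $|\dot r-r|\le C(\tau^{-1}+u_i)|y|^2$, so (6.8) controls the rest. Thus
$$|(P_n-P)(\dot r-r)|\le Cu^hu_i\sqrt\varepsilon+C(\tau^{-1}+u_i)\varepsilon.$$
Since $\mathbb Er=-K$ and $P_nr=G_n$, we have the identity
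$$P_n\dot r-(G_n-K)=(P_n-P)(\dot r-r)+(\mathbb E\dot r+2K).$$
Combining these with (3.1) and (6.3) yields
$$|K-G_n|\le|P_n\dot r|+CK^\beta(K+\varepsilon)+C\tilde\varepsilon.\tag{6.9}$$

Decrease $\kappa$ so that $C\kappa^\beta\le1/2$. Since $G_n\le C\varepsilon$, inequality (6.9) gives $K\le C_1(|P_n\dot r|+\varepsilon)$. If $|P_n\dot r|\le\varepsilon$, the middle term of (6.9) is at most $C\varepsilon^{1+\beta}\le C'\tilde\varepsilon$. Otherwise it is at most $C|P_n\dot r|$. In both cases,
$$|K-G_n|\le C(|P_n\dot r|+\tilde\varepsilon).\tag{6.10}$$

At a stationary point $P_n\dot r=0$, because the curve is feasible in both directions. In general, Theorem 1, (6.5) and (6.8) give a constant $L$ with $|P_n\dot r|\le L/2$ and
$$Q_n(\theta_s|\theta)\ge sP_n\dot r-Ls^2/2\qquad\text{for }|s|\le1/2.$$
Hence $\Delta_n(\theta)\ge(P_n\dot r)^2/(2L)$, and (4.2) follows from (6.10). ∎

### 6.5. Proof of Theorem 3

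Let $\kappa$ be as in Theorem 2.

*Entering the neighborhood.* We claim that there are $T$ and $c$ such that, if $\varepsilon\le c$, every sequence under consideration has $K(\theta^t)\le\kappa/8$ for some $t\le T$.

Suppose not. Then for each integer $l$ there are a dimension, a data set satisfying Lemma 2 with $\varepsilon\le1/l$, and a sequence with $K(\theta^t)>\kappa/8$ for all $t\le l$. Write each consecutive pair in a common frame:
$$\theta^t=U\xi_{t,l},\qquad\theta^{t+1}=U\xi'_{t,l},\qquad U=U_{t,l}.$$
Then $\xi'_{t,l}$ maximizes over $\xi'\in\Omega$ the function
$$\sum_jP_n\pi_j(\xi_{t,l};Y_U)\log g_j(\xi')+P_nS(\xi'|\xi_{t,l};Y_U).$$
By Lemma 2, the sample averages here are uniformly within $Cl^{-1/2}$ of their expectations.

Pass to a diagonal subsequence along which $\xi_{t,l}\to\xi_t$ and $\xi'_{t,l}\to\xi'_t$ for every $t$. The map $(\pi,g)\mapsto\pi\log g$, with $0\log0=0$, is upper semicontinuous on $[0,1]\times[0,\infty)$. It follows that $Q(\xi'_t|\xi_t)\ge Q(\xi'|\xi_t)$ whenever all $g_j(\xi')>0$. Such points are dense, and $Q(\cdot|\xi_t)$ is continuous where it is finite. So $\xi'_t$ is a population EM update of $\xi_t$.

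The points $\xi'_t$ and $\xi_{t+1}$ have the same $(\eta,B^TB)$, so they differ by an orthogonal transformation. Likewise, $\xi_0$ is an orthogonal transform of a point of $\mathcal K$. By invariance of $Q$, the steps can be transformed and joined into a population EM sequence that starts in $\mathcal K$ and has $K\ge\kappa/8$ throughout. This contradicts $\mathcal K\subseteq\mathcal B$.

*Remaining there.* Write $K_t,G_t,\Delta_t$ for the values at $\theta^t$. If $K_{t_0}\le\kappa/8$ and $t\ge t_0$, then (2.2) and (4.1) give
$$K_t\le-2G_t+C\varepsilon\le-2G_{t_0}+C\varepsilon\le4K_{t_0}+C'\varepsilon\le\kappa.$$
So (4.2) applies for all $t\ge T$.

*The rate.* For such $t$, (4.1) and (4.2) give $K_t\le C(\sqrt{\Delta_t}+\varepsilon)$. Hence $-G_t\le C_2(\sqrt{\Delta_t}+\varepsilon)$. Put $b_t=\max\{0,-G_t-C_2\varepsilon\}$. Whenever $b_{t+1}>0$, inequality (2.2) gives
$$b_{t+1}\le b_t-b_t^2/C_2^2.$$
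Thus $b_t\le C_2^2/(t-T)$ for $t>T$. Since $K_t\le2b_t+C\varepsilon$ and $K$ is bounded, (4.3) follows.

*The comparison.* We have $G_n(\widehat\theta)\ge0$, so $K(\widehat\theta)\le C\varepsilon\le\kappa$ by (4.1). Also $\Delta_n(\widehat\theta)=0$ by (2.1). Applying (4.2) at $\widehat\theta$ and at $\theta^t$, and subtracting, proves (4.4) whenever $t\ge T$ and $\Delta_t\le\tilde\varepsilon^2$.

Finally, put $t_1=\lceil1/\varepsilon\rceil$. By (2.2), (4.1) and (4.3),
$$\sum_{t\ge t_1}\Delta_t\le G_n(\widehat\theta)-G_{t_1}\le C\varepsilon.$$
The number of exceptional $t$ is therefore at most $T+t_1+C\varepsilon/\tilde\varepsilon^2\le C'\varepsilon^{-1}\log^2(1/\varepsilon)$. ∎

### 6.6. Proofs of the corollaries

*Proof of Corollary 1.* Parameterize the weights by $w_1,\dots,w_{k-1}$. In all three classes, $\Omega$ has the required form and $Y$ is uniformly sub-Gaussian.

For Gaussian mixtures, put $A_j(\theta,y)=\langle\mu_j,y\rangle-|\mu_j|^2/2$ and $H_\theta=\sum_jw_je^{A_j}$. Then $r_\theta=\log H_\theta-\log H_{\theta^*}$, and the posterior weights are $\gamma_j=w_je^{A_j}/H_\theta$. The function $H_\theta$ is analytic and moderate, and $H_\theta\ge e^{-C(1+|y|)}$. So $r$ and $\gamma_j$ are moderate, and Conditions 1 and 2 hold. Condition 3 holds with $\pi_j=\gamma_j$ for the constraints $w_j\ge0$, with zero coefficients for the ball constraints, and with
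$$S=\sum_j\gamma_j(\theta;y)\big[A_j(\theta',y)-A_j(\theta,y)\big].$$

In the other two classes, fix the missingness pattern. The log joint density of each label and the observed coordinates is a quadratic polynomial in $y$, with coefficients analytic near $\Omega$. So $r$ is a difference of log-sum-exp functions of such polynomials. Also, $Q$ is a sum of posterior weights times quadratic polynomials with coefficients analytic in $(\theta,\theta')$. All derivatives of positive order of log-sum-exp are bounded. Conditions 1–3 follow with $\pi_j=0$.

For the index structure, rotate so that all $\mu_j^*$ lie in the first $k$ coordinates. Let $x$ be the remaining coordinates of the observation or covariate, and let $B$ hold the remaining coordinates of the $\mu_j$. Then (2.3) follows from the formulas for the densities.

Now let $P=\mathcal N(\mu^*,I)$. Put $\nu_j=\mu_j-\mu^*$ and $\bar\nu=\sum_j\gamma_j\nu_j=\nabla_yr_\theta$, and let $\mathcal I(\theta)=\mathbb E|\bar\nu|^2\le4\rho^2$. Gaussian integration by parts gives
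$$\mathbb E[\gamma_j(Y-\mu^*)]=\mathbb E[\gamma_j(\nu_j-\bar\nu)],$$
an identity used for gradient EM in [25]. Let $\theta'$ have the same weights as $\theta$ and means $\mu_j-s\nu_j$, for $s\in[0,1]$. Then
$$Q(\theta'|\theta)=s\,\mathcal I(\theta)-\frac{s^2}2\sum_j|\nu_j|^2\,\mathbb E\gamma_j\ge s\,\mathcal I(\theta)-2\rho^2s^2.$$
Each population step therefore reduces $K$ by at least $\mathcal I^2/(8\rho^2)$. At any limit point $\mathcal I=0$, so $r_\theta$ is constant and $K=0$. Since $K$ decreases along the sequence, $\mathcal B=\Omega$. ∎

Corollary 2 follows at once from Corollary 1 and Theorems 2 and 3.

*Proof of Corollary 3.* For (a), apply Theorem 3 with $\mathcal K=\Omega$. For the parameter bound, work in the reference model and let $f(y)=|y-\mu^*|^2$. By the Cauchy–Schwarz inequality,
$$\sum_jw_j|\nu_j|^2=\mathbb E_\theta f-\mathbb Ef\le\|\sqrt{p_\theta}-\sqrt{p_{\theta^*}}\|_{L^2}\,(2\mathbb E_\theta f^2+2\mathbb Ef^2)^{1/2}\le C\sqrt{K(\theta)}.$$

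For (b), let $M=\sum_jw_j^*\mu_j^*\mu_j^{*T}$, and let $\Pi$ project onto the chosen eigenspace. The sub-Gaussian covariance bound in [20] gives $\|P_nYY^T-I-M\|_{\rm op}\le C\sqrt\varepsilon$ with probability at least $1-\delta$. Since $M$ has rank at most $k$, Weyl's inequality gives $v^TMv\le2C\sqrt\varepsilon$ for every unit vector $v$ with $\Pi v=0$. Hence $w_j^*|\mu_j^*-\Pi\mu_j^*|^2\le2C\sqrt\varepsilon$.

The loss is at most the complete-data divergence:
$$K(\theta)\le\sum_jw_j^*\log(w_j^*/w_j)+\tfrac12\sum_jw_j^*|\mu_j-\mu_j^*|^2.$$
So, for small $\varepsilon$, every candidate within a fixed small distance of $(w^*,\Pi\mu^*)$ has $K\le\kappa/8$. Each draw lands there with probability at least $c$, and at least one does so with probability at least $1-\delta$. By (4.1), the candidate with the highest likelihood then has $K\le\kappa/2+C\varepsilon\le\kappa$. Apply Theorem 3 with $\mathcal K=\{K\le\kappa\}$. ∎

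### 6.7. Proof of Theorem 4

Put $L(y)=1-w+we^{\mu y-\mu^2/2}$ and $\gamma=we^{\mu y-\mu^2/2}/L$. The EM update is $w^+=P_n\gamma$ and $\mu^+=P_n[\gamma Y]/P_n\gamma$.

*Upper bound for EM.* The tilted mean $m_n(b)=P_n[Ye^{bY}]/P_n[e^{bY}]$ is nondecreasing in $b$. If $\mu\ge0$, then $\gamma(y)$ is nondecreasing and $\gamma(y)e^{-\mu y}$ is nonincreasing. Chebyshev's association inequality gives $m_n(0)\le\mu^+\le m_n(\mu)$. If $\mu\le0$, both inequalities reverse. Consequently, if
$$a\le0\le b,\qquad m_n(a)\ge a,\qquad m_n(b)\le b,$$
then EM never moves $\mu$ out of $[a,b]$.

We have $m_n(b)\le b$ exactly when $P_nf_b\le0$, where $f_b(y)=(y-b)e^{by-b^2/2}$. These functions have mean zero, and $\mathbb E[f_bf_{b'}]=(1+bb')e^{bb'}$. Their correlation is thus at most $e^{-(b-b')^2/2}$ in absolute value.

Choose $N$ fixed points $b_l>|\mu^0|$ far enough apart. By the central limit theorem, the limiting probability that all $P_nf_{b_l}$ are positive is at most $2^{1-N}$. The same argument applies on the negative half-line. Hence there is a constant $\rho$ such that, for large $n$, all iterates have $|\mu^t|\le\rho$ with probability at least $1-\delta/4$.

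On this event, the iterates form a sample EM sequence for $\Omega=[0,1]\times[-\rho,\rho]$. The proof of Corollary 1 applies with the first mean fixed at zero, so Conditions 1–3 hold and $\mathcal B=\Omega$. Theorem 3, with confidence level $\delta/4$, gives the upper bound.

*Lower bound for the MLE.* The MLE exists, since moving $\mu$ into the range of the data does not decrease the likelihood. We use two published results.

- Liu and Shao [18] prove for this model that $2nG_n(\widehat\theta)/\log\log n\to1$ in probability.
- Daniels [7] proves that for a continuous distribution function $F$ with empirical version $F_n$, we have $\mathbb P(\sup_yF_n(y)/F(y)\ge\lambda)=1/\lambda$ for $\lambda\ge1$.

Take $\lambda=8/\delta$ and apply the second result to both tails. With probability at least $1-\delta/4$,
$$P_n(H)\le\lambda P(H)\qquad\text{for every half-line }H.\tag{6.11}$$

By the first result, $\widehat w>0$ with probability tending to one. The likelihood equations then give $P_n\gamma=\widehat w$ and $\widehat w\widehat\mu=P_n[\gamma Y]$. If $\widehat w>1/2$, then $|\widehat\mu|\le2P_n|Y|$, which is at most $2$ with probability tending to one. But by (4.1), the maximal gain over $|\mu|\le2$ is $O_P(1/n)$. Therefore $0<\widehat w\le1/2$ with probability tending to one.

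On that event, the likelihood equation for $w$ reads $P_n[1/L]=1$, where $L$ is evaluated at $\widehat\theta$. Hence
$$G_n(\widehat\theta)=P_n\omega(L),\qquad\omega(v)=\log v+1/v-1\ge0.$$
The function $\omega$ decreases on $(0,1]$ and increases on $[1,\infty)$, and $L$ is monotone in $y$. So each set $\{\omega(L)>s\}$ is a union of at most two disjoint half-lines. Integrating (6.11) over $s$ gives $G_n(\widehat\theta)\le\lambda P\omega(L)$.

Finally, $L\ge1/2$. Comparing derivatives shows that $\omega(v)\le2(v-1-\log v)$ for $v\ge1/2$. Therefore
$$G_n(\widehat\theta)\le2\lambda P[L-1-\log L]=2\lambda K(\widehat\theta).$$
The result of Liu and Shao completes the proof. ∎

## 7. Discussion

For analytic models, convergence of population EM to the true distribution implies that sample EM attains the parametric rate and is asymptotically at least as accurate as the MLE. A population convergence theorem whose iterates stay in a suitable compact set therefore yields a sharp sample-based guarantee, once Conditions 1–3 are checked.

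The results have three limitations. First, the constants come from compactness and resolution of singularities. They are not explicit, and the comparison holds for a fixed true distribution. We make no claim for truths that approach a singularity as $n$ grows. Second, we do not determine the basin in general, and poor population maxima do exist [15]. Third, the bound of $O(n/D)$ iterations is conservative in particular models, where faster convergence is known [3, 10].

The proofs also use correct specification, through the identity $K=\mathbb E[e^r-1-r]$. It remains open whether local maxima keep their advantage over the global maximum under misspecification.
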